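# Global Convergence of the EAQR Model and a Sharp Exploration Threshold for Coordination of Multiple Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential equation model of EAQR, a cooperative multiagent Q-learning algorithm, in repeated games. Zhang and Wang identified its stable critical points when the exploration rate ε is zero and each of $n\ge3$ players is *separating*, that is, uses a different action in each optimal joint action. We relax both assumptions and make the conclusion global. Suppose that $r\ge3$ players are separating, the other players are arbitrary, and $0\le\varepsilon<(r-2)/(r-1)$. Then the model has exactly one stable critical point for each optimal joint action, and that joint action is the greedy one there. These points attract almost every positive initial condition. The bound on ε is the best possible for this class of games. We also prove that, in every finite cooperative repeated game and for every $\varepsilon\in[0,1)$, each trajectory with positive initial Q-values converges to a critical point.

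## 1. Introduction

In cooperative multiagent reinforcement learning (MARL), several agents learn from a common reward. When more than one joint action is optimal, the agents must settle on the same one, often without observing each other's actions. Exploration is needed to find the optimal joint actions, but it also weakens the feedback that makes the agents agree. This paper determines how much exploration one MARL model can tolerate.

Differential equations are a standard tool for such questions. Wunder et al. [2] classified the dynamics of ε-greedy Q-learning in two-player two-action games. Kianercy and Galstyan [3] found critical exploration rates for Boltzmann Q-learning in games of the same size. Leonardos and Piliouras [4] proved that Boltzmann Q-learning converges to the set of quantal response equilibria in weighted potential games.

Zhang and Wang [1] proposed EAQR (exploring actions according to Q-value ratios). Their Theorem 1 states that the stable critical points of its model are exactly the optimal pure joint strategies, provided that $n\ge3$, $\varepsilon=0$, and no two optimal joint actions share a component. They treated positive exploration in seven small games, although their simulations use rates between 0.5 and 0.9. Related algorithms, including FMRQ [5], WRFMR [6], and LA-OCA [7], have likewise been analyzed through the local stability of critical points. We know of no general result for EAQR with $\varepsilon>0$.

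There is also a connection with tensors. For $\varepsilon=0$, critical points of EAQR give singular vectors, in the sense of Lim [8], of the indicator tensor of the optimal joint actions. Under the hypothesis of [1], this tensor is orthogonally decomposable. Anandkumar et al. [9] analyzed the power method for symmetric tensors of that kind, and Muller et al. [10] studied its local stability for equiangular tensors. Uschmajew [11] proved convergence of the higher-order power method by the Łojasiewicz technique of Absil et al. [12]. We use that technique, together with the saddle avoidance argument of Lee et al. [13].

Our first contribution is convergence of the EAQR model in all finite cooperative repeated games (Theorem 1). The second and main contribution is Theorem 2, which improves the theorem of [1] in three ways.

1. The exploration rate may be any number in $[0,(r-2)/(r-1))$, and this interval cannot be enlarged for the class.
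2. Only $r\ge3$ players need to be separating. Any number of other players may share actions in any pattern.
3. The stable critical points attract almost all positive initial conditions.

The third contribution is two weaker sufficient conditions for $\varepsilon=0$ (Theorem 3). As in [1], all theorems concern the differential equation model rather than the sampled algorithm.

Section 2 gives preliminaries. Section 3 presents the model and proves convergence. Section 4 determines the stable critical points. Section 5 examines three games that show the scope of the results. Section 6 concludes.

## 2. Preliminaries of Repeated Games and Dynamical Systems

*2.1. Repeated Games.* There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ with $k_i$ elements. Let $O\subseteq A_1\times\cdots\times A_n$ be the set of joint actions with maximal global reward, and let $m=|O|$. We call its elements *optima*.

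Player $i$ is *separating* if $o\mapsto o_i$ is injective on $O$. Let $I$ be the set of all separating players, and let $r=|I|$. The hypothesis of [1] is $r=n\ge3$.

For mixed strategies $p=(p^1,\dots,p^n)$, put

$$
W(p)=\sum_{o\in O}\prod_{i}p^i_{o_i},\qquad 
F^i_a(p)=\frac{\partial W}{\partial p^i_a}=\sum_{o\in O:\,o_i=a}\ \prod_{l\ne i}p^l_{o_l}. \tag{1}
$$

Thus $F^i_a$ is the probability of the maximal reward when player $i$ plays $a$.

*2.2. Dynamical Systems.* We use three standard facts.

**(F1)** Łojasiewicz inequality (see [12]). If $V$ is real analytic near $q^*$, there are $c>0$ and $\vartheta\in(0,1)$ with $\|\nabla V(q)\|\ge c|V(q)-V(q^*)|^{\vartheta}$ near $q^*$.

**(F2)** Center-stable manifold theorem [14, Theorem III.7]. Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than 1. Then this point has an open neighborhood such that the points whose forward orbits stay in it form a Lebesgue null set.

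**(F3)** Perron–Frobenius theorem. If $P$ is a nonnegative matrix and $Pu<u$ componentwise for a positive vector $u$, then $P$ has spectral radius less than 1. A symmetric matrix with nonnegative off-diagonal entries has a nonnegative eigenvector for its largest eigenvalue.

## 3. The Model of EAQR and Its Convergence

Fix $\varepsilon\in[0,1)$. Put $s_i=\sum_aQ^i_a$, $x^i=Q^i/s_i$, and $\eta_i=\varepsilon/k_i$. The model of EAQR [1, equations (2) and (6)] is

$$
\dot Q^i_a=F^i_a(p)-Q^i_a,\qquad p^i_a=(1-\varepsilon)x^i_a+\eta_i, \tag{2}
$$

on the state space $X=\{Q\ge0:\ s_i>0\text{ for all }i\}$.

A critical point is *stable* if it is Lyapunov stable in $X$. It is a *sink* if all eigenvalues of its Jacobian have negative real part. A state is *$o$-greedy* if $Q^i_{o_i}>Q^i_a$ for all $i$ and all $a\ne o_i$. The *pure point* of $o$ has $Q^i_{o_i}=1$ for all $i$ and all other entries zero.

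**Theorem 1.** *In any finite cooperative repeated game, with any $\varepsilon\in[0,1)$, every solution of (2) with $Q(0)\in X$ and $W(p(0))>0$ converges to a critical point in $X$. This includes all positive initial conditions. For almost all of these, the Jacobian at the limit has no eigenvalue with positive real part.*

*Proof.* Since $0\le F\le1$, positive solutions satisfy $e^{-t}Q^i_a(0)\le Q^i_a(t)\le\max\{1,Q^i_a(0)\}$. By continuity, so do all solutions starting in $X$.

The matrix $M_i=(1-\varepsilon)\mathrm{Id}+\eta_i\mathbf 1\mathbf 1^T$ is symmetric positive definite, and $p^i=M_iQ^i/s_i$. Put $N_i=((Q^i)^TM_iQ^i)^{1/2}$ and

$$
V(Q)=\log\frac{W(M_1Q^1,\dots,M_nQ^n)}{N_1\cdots N_n}=\log W(p)+\sum_i\log\frac{s_i}{N_i}. \tag{3}
$$

This function is unchanged when any $Q^i$ is rescaled. With $W=W(p)$ and $q^i=Q^i/N_i$, differentiation gives $\dot N_i=s_iW/N_i-N_i$ and

$$
\nabla_iV(Q)=M_i\Big(\frac{F^i}{s_iW}-\frac{Q^i}{N_i^2}\Big),\qquad 
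\dot q^i=\frac{s_iW}{N_i^2}\,M_i^{-1}\nabla_iV(q). \tag{4}
$$

Hence $V$ is nondecreasing. Since $N_i^2/s_i^2\in[1/k_i,1]$, equation (3) shows that $W$ is bounded away from zero. So is $s_i$, because $\dot s_i\ge W-s_i$. The scalar factors $s_iW/N_i^2$ therefore lie between positive constants, and

$$
\dot V\ge c_1\|\nabla V(q)\|\,\|\dot q\|
$$

for some $c_1>0$.

Let $q^*$ be an accumulation point of $q(t)$, so that $V$ increases to $V^*=V(q^*)$. If $V$ reaches $V^*$ in finite time, then $q$ is constant afterwards. Otherwise (F1) gives, near $q^*$,

$$
-\frac{d}{dt}(V^*-V)^{1-\vartheta}\ge c_2\|\dot q\|
$$

with $c_2>0$. Once $q(t)$ is close enough to $q^*$, this bound prevents it from leaving the neighborhood and shows that its remaining length is finite. So $q(t)\to q^*$. Then $p(t)$ tends to some $p^*$, and (2) gives $Q(t)\to F(p^*)$, a critical point in $X$.

For the last claim we follow [13]. Cover the critical points that have an eigenvalue with positive real part by countably many neighborhoods given by (F2) for the time-one map. A trajectory converging to such a point lies, at some integer time, in one of countably many null sets. The flow maps are local diffeomorphisms on the positive orthant, so the preimages of these sets are null. ∎

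## 4. Dynamics of EAQR in Games with Separating Players

The following theorem is our main result.

**Theorem 2.** *Consider a finite cooperative repeated game with $m$ optima and $r\ge3$ separating players, and let*

$$
0\le\varepsilon<\frac{r-2}{r-1}. \tag{5}
$$

*(a) For each optimum $o$, the model (2) has exactly one $o$-greedy critical point, and it is a sink. For $\varepsilon=0$ it is the pure point of $o$.*

*(b) These $m$ points are the only stable critical points.*

*(c) From almost every positive initial condition, the solution converges to one of them. In particular, its greedy joint action is eventually constant and optimal.*

Section 4.1 gives a stability test. Sections 4.2–4.4 treat $\varepsilon>0$, Section 4.5 treats $\varepsilon=0$, and Section 4.6 completes the proof. We omit the player index when only one player is under discussion.

### 4.1. A Stability Test

At a critical point, $W=\sum_ap^i_aQ^i_a>0$. Define a probability distribution on $O$ by

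$$
\mu(o)=\frac1W\prod_ip^i_{o_i}.
$$

Its $i$th marginal is $\nu^i_a=p^i_aQ^i_a/W$, with support $B_i=\{a:Q^i_a>0\}$. The vectors $\nu^i$, $p^i$, and $Q^i$ rank the actions in the same order.

Let $\mathcal H$ be the space of functions on the support of $\mu$, modulo constants, with covariance under $\mu$ as inner product. Define $\mathcal H_i$ in the same way from $\nu^i$. The map $(R_ig)(o)=g_{o_i}$ is an isometry from $\mathcal H_i$ into $\mathcal H$. Its adjoint $R_i^*$ is conditional expectation given the action of player $i$.

For a function $v$ on $B_i$, put

$$
\Theta_iv=\frac{M_i(Q^iv)}{M_iQ^i}\quad\text{on }B_i,
$$

with componentwise products and quotients. This operator fixes constants, and $\mathbb E_{\nu^i}[v'\,\Theta_iv]=(Q^iv')^TM_i(Q^iv)/N_i^2$. It is therefore self-adjoint and positive definite on $\mathcal H_i$. Set

$$
D_i=(\mathrm{Id}+\Theta_i^{-1})^{-1},\qquad G_i=R_iD_iR_i^*,\qquad G=\sum_iG_i .
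$$

Let $\Lambda$ be the largest eigenvalue of $G$, with $\Lambda=0$ if $\mathcal H=0$.

**Lemma 1.** *If $\Lambda>1$, the Jacobian has a positive eigenvalue. If $\varepsilon>0$ and $\Lambda<1$, the critical point is a sink.*

*Proof.* The face on which $Q^i_a=0$ for all $i$ and all $a\notin B_i$ is invariant. Indeed, for $\varepsilon>0$ these actions occur in no optimum, so they obey $\dot Q^i_a=-Q^i_a$ and contribute only the eigenvalue $-1$. For $\varepsilon=0$, each optimum containing such an action also contains such an action of another player, since $F^i_a=0$.

On this face write $\delta Q^i=Q^iv^i$. Constant functions $v^i$ do not change $p$ and have eigenvalue $-1$. Modulo constants, $\delta\log p^i=\Theta_iv^i$, and the linearization of (2) is

$$
\dot v^i=\sum_{l\ne i}R_i^*R_l\Theta_lv^l-v^i .
$$

Put $R=(R_1,\dots,R_n)$, and let $\Theta$ and $D$ be the corresponding block diagonal operators. The linearization is $(R^*R-D^{-1})\Theta$. It is similar to the self-adjoint operator $\Theta^{1/2}(R^*R-D^{-1})\Theta^{1/2}$, which is congruent to $D^{1/2}R^*RD^{1/2}-\mathrm{Id}$. Finally, $D^{1/2}R^*RD^{1/2}$ and $G=RDR^*$ have the same nonzero eigenvalues. ∎

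We also need a formula for $D_i$. Let one player's vector $Q$ vary with fixed support $B$, not necessarily at a critical point, and define the distribution $\nu_a\propto p_aQ_a$. Modulo constants, $\delta\log\nu=(\mathrm{Id}+\Theta)v$ and $\delta\log p=\Theta v$. So $D$ sends $\delta\log\nu$ to $\delta\log p$.

For $a\in B$ put

$$
\kappa_a=\frac{p_a-\eta}{2p_a-\eta},\qquad 
\lambda_a=\frac{p_a\kappa_a}{\sum_{b\in B}p_b\kappa_b}\ \propto\ \frac{\nu_a}{2p_a-\eta}. \tag{6}
$$

Suppose that $\delta\log\nu=g$ modulo constants. Since $\nu_a\propto p_a(p_a-\eta)$, we have $\delta\log p_a=\kappa_a(g_a-\text{const})$. The constraint $\sum_{a\in B}\delta p_a=0$ determines the constant:

$$
\delta\log p_a=\kappa_a(g_a-\mathbb E_\lambda g). \tag{7}
$$

The right side of (7) represents $Dg$.

### 4.2. Agreement on One Optimum

Throughout Sections 4.2–4.4, assume (5), $\varepsilon>0$, and $m\ge2$. Condition (5) has the equivalent forms

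$$
\frac{\varepsilon}{1-\varepsilon}<r-2,\qquad r\,\frac{1-\varepsilon}{2-\varepsilon}>1. \tag{8}
$$

**Lemma 2.** *A critical point with $\Lambda\le1$ is $o$-greedy for some optimum $o$.*

*Proof.* Let $o$ maximize $\mu$, and put $\rho=\mu(o)$. If $\rho>1/2$, then $\nu^i_{o_i}>1/2$ for every $i$, so the point is $o$-greedy. We assume $\rho\le1/2$ and show that $\Lambda>1$.

Fix $i\in I$, write $0$ for the action $o_i$, and let $f$ be its indicator. Then $\nu_0=\rho$ and $\|f\|^2=\rho(1-\rho)$. We claim that

$$
\langle f,\Theta^{-1}f\rangle\le\frac{\|f\|^2}{1-\varepsilon}. \tag{9}
$$

The restriction of $M_i$ to the $m$ actions in $B_i$ is a multiple of the matrix of a player with $m$ actions and an exploration rate at most ε. This multiple affects neither $\Theta$ nor $\nu$. So it suffices to prove (9) when $k_i=m$.

In that case $M^{-1}=(\mathrm{Id}-\eta\mathbf 1\mathbf 1^T)/(1-\varepsilon)$ and $\Theta^{-1}f=M^{-1}(pf)/x$. Therefore

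$$
\langle f,\Theta^{-1}f\rangle=\rho(1-\rho)+\rho\,\frac{\varepsilon}{1-\varepsilon}\,\frac{1-p_0}{mx_0}. \tag{10}
$$

Let $Z=\sum_{a\ne0}p_ax_a$, so that $\rho/(1-\rho)=p_0x_0/Z$. Since $\rho\le1/2$,

$$
p_0x_0\le Z\le(1-p_0)(1-x_0),
$$

which gives $p_0\le1-x_0$. Chebyshev's sum inequality gives $Z\ge(1-p_0)(1-x_0)/(m-1)$. Also $x_0\ge1/m$, by the choice of $o$. Hence

$$
\frac{1-p_0}{1-\rho}=(1-p_0)\Big(1+\frac{p_0x_0}{Z}\Big)\le1+\frac{p_0}{1-x_0}(mx_0-1)\le mx_0 .
$$

Substitution in (10) proves (9).

By the Cauchy–Schwarz inequality and (9),

$$
\langle f,D_if\rangle\ge\frac{\|f\|^4}{\langle f,D_i^{-1}f\rangle}\ge\frac{1-\varepsilon}{2-\varepsilon}\|f\|^2 .
$$

For each separating player, $R_if$ is the indicator of $o$. The other operators $G_i$ are positive semidefinite. Thus $\Lambda\ge r(1-\varepsilon)/(2-\varepsilon)>1$. ∎

### 4.3. Bounds on Q-Value Ratios

Fix an optimum $o$, label each $o_i$ as $0$, and put $K=m-1$. For each player in an $o$-greedy state, define

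$$
y_a=\frac{Q_a}{Q_0},\qquad \varphi_a=\frac{p_a}{p_0},\qquad \omega_a=\frac{\nu_a}{\nu_0}=y_a\varphi_a,\qquad \beta=\frac{\eta}{p_0}.
$$

Then $0<\beta\le\varepsilon$, and

$$
\varphi_a=\beta+(1-\beta)y_a,\qquad \frac{\beta}{1-\beta}=\frac{\varepsilon}{1-\varepsilon}\cdot\frac1{k_i}\sum_{a\in A_i}y_a. \tag{11}
$$

Suppose that $\varphi^i_a\le z$ for all $i\in I$ and $a\ne0$. Since $F^i_0\ge\prod_{l\ne i}p^l_0$ and all $\varphi^l_b\le1$, equation (1) gives, for $a\ne0$,

$$
\frac{F^i_a}{F^i_0}\le z^{r-1}\quad(i\in I),\qquad \frac{F^i_a}{F^i_0}\le Kz^r\quad(i\notin I). \tag{12}
$$

If $K=1$, the second ratio is zero, because a player outside $I$ uses the same action in both optima.

Call $z\in(0,1)$ *admissible* if

$$
\frac{\varepsilon}{1-\varepsilon}\cdot\frac{1+Kz^{r-1}}{m}<z+z^2+\cdots+z^{r-2}. \tag{13}
$$

**Lemma 3.**

*(i) Every $z<1$ close enough to 1 is admissible. So is every $z\in(0,1)$ with $z^{r-1}\ge K^{-2}$.*

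*(ii) If $z$ is admissible and a separating player has $y_a\le z^{r-1}$ for all $a\ne0$, then $\varphi_a<z$ for all $a\ne0$.*

*(iii) At an $o$-greedy critical point, $z_0=\max\{\varphi^i_a:i\in I,\ a\ne0\}$ satisfies $z_0^{r-1}<K^{-2}$.*

*Proof.* (i) The first claim follows from (8). For the second, let $\sigma=z^{(r-1)/2}\in[1/K,1)$. Then $1+K\sigma^2-m\sigma=(1-\sigma)(1-K\sigma)\le0$. So the left side of (13) is less than $(r-2)\sigma$. The right side is at least $(r-2)\sigma$, by the arithmetic–geometric mean inequality.

(ii) Since $k_i\ge m$, the average of the $y_a$ is at most $(1+Kz^{r-1})/m$. By (11) and (13), $\beta/(1-\beta)<(z-z^{r-1})/(1-z)$. This is equivalent to $\beta+(1-\beta)z^{r-1}<z$.

(iii) We have $0<z_0<1$. Since $Q=F$, inequality (12) gives $y^i_a\le z_0^{r-1}$ for $i\in I$ and $a\ne0$. If $z_0^{r-1}\ge K^{-2}$, parts (i) and (ii) contradict the definition of $z_0$. ∎

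### 4.4. Stability of the Greedy Critical Points

Fix an $o$-greedy critical point. For $j\in O$ put

$$
w_j=\frac{\mu(j)}{\mu(o)}=\prod_i\varphi^i_{j_i}.
$$

Lemma 3(iii) gives $w_j\le z_0^r<K^{-2}$ for $j\ne o$. Define the test function

$$
u(o)=0,\qquad u(j)=\log(K^{-2}/w_j)>0\quad(j\ne o). \tag{14}
$$

In the ratio notation, (6) gives

$$
\kappa_a=\frac{\varphi_a-\beta}{2\varphi_a-\beta},\qquad 
\kappa_0-\kappa_a=\frac{\beta\kappa_0(1-y_a)}{2\varphi_a-\beta},\qquad 
\frac{\lambda_a}{\lambda_0}=\frac{(2-\beta)\,\omega_a}{2\varphi_a-\beta}. \tag{15}
$$

In particular, $\kappa_0=(1-\beta)/(2-\beta)$. By (7),

$$
(Dg)_a-(Dg)_0=\kappa_a(g_a-g_0)+(\kappa_0-\kappa_a)\,\mathbb E_\lambda(g-g_0). \tag{16}
$$

This is a combination of the differences $g_b-g_0$ with nonnegative coefficients.

The next lemma bounds each player's contribution to $Gu$. The bounds add up to $u$, however many players there are.

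**Lemma 4.** *For $j\ne o$, let $L^i_j=(G_iu)(j)-(G_iu)(o)$. Then*

$$
L^i_j\le-\log\varphi^i_{j_i}\quad(i\notin I),\qquad 
L^i_j<\tfrac1r\log K^{-2}-\log\varphi^i_{j_i}\quad(i\in I). \tag{17}
$$

*Proof.* Write $a=j_i$.

*Step 1: $i\notin I$.* If $a=0$, both sides vanish. So assume $a\ne0$, which forces $K\ge2$. For $b\in B_i\setminus\{0\}$, let $O_b$ be the set of optima in which player $i$ uses $b$, and put $\pi_b=|O_b|/K^2$. Then $\sum_b\pi_b\le1/K\le1/2$.

Let $g$ be the conditional expectation of $u$ given the action of player $i$. We have $g_0\ge0$ and $\omega_b\le\sum_{j'\in O_b}w_{j'}$. Jensen's inequality gives

$$
0<g_b\le\log\frac{\pi_b}{\sum_{j'\in O_b}w_{j'}}\le\log\frac{\pi_b}{\omega_b}=:h_b .
$$

Put $h_0=0$ and $\bar h=\mathbb E_\lambda h\ge0$. By (16),

$$
L^i_j\le L:=\kappa_ah_a+(\kappa_0-\kappa_a)\bar h .
$$

Multiplying by $2\varphi_a-\beta$ and using (15), we obtain

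$$
\varphi_aL\le(\varphi_a-\beta)(h_a-L)+\beta\kappa_0\bar h .
$$

Let $Y=\varphi_ae^L$. Convexity of the exponential and the identity $(\varphi_a-\beta)e^{h_a}=(1-\beta)\pi_a/\varphi_a$ yield

$$
Y\le\frac{(1-\beta)\pi_a}{Y}+\beta e^{\kappa_0\bar h}. \tag{18}
$$

Since $\varphi_b\ge\beta$, equation (15) gives $\lambda_b\le(2-\beta)\omega_b/\beta$. Hence

$$
e^{\bar h}\le\mathbb E_\lambda e^h\le1+\frac{2-\beta}{2\beta}.
$$

Bernoulli's inequality then gives $\beta e^{\kappa_0\bar h}\le(1+\beta)/2$. If $Y>1$, the right side of (18) is less than 1, a contradiction. So $L\le-\log\varphi_a$.

*Step 2: $i\in I$ and $K\ge2$.* Identify $B_i$ with $O$, so that $\omega=w$. We move this player's ratios so that

$$
\omega_b(\sigma)=w_be^{\sigma u_b},\qquad 0\le\sigma\le1 .
$$

This is possible because $y\mapsto\omega$ is a covering map of $(0,1)^K$. Indeed, it is a local diffeomorphism since $\mathrm{Id}+\Theta$ is invertible, and it is proper since $\omega_b\le y_b\le\sqrt{\omega_b}$. Along the path, $\omega_b\le K^{-2}\le1/4$ for $b\ne0$. We show that $\log\varphi_a$ is convex in $\sigma$.

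Primes denote derivatives in $\sigma$. Put $\bar u=\mathbb E_\lambda u$ and $d_b=u_b-\bar u$. Equations (6) and (7) give

$$
(\log p_b)'=\kappa_bd_b,\qquad \kappa_b'=\chi_bd_b,\qquad \chi_b:=\kappa_b(1-\kappa_b)(1-2\kappa_b)\ge0 .
$$

Differentiating $\sum_bp_b\kappa_bd_b=0$ gives

$$
\bar u'=\mathbb E_\lambda\big[(1-2\kappa+2\kappa^2)d^2\big]\ge(1-2\kappa_0+2\kappa_0^2)\frac{\lambda_0}{1-\lambda_0}\,\bar u^2 .
$$

Here we used $\kappa_b\le\kappa_0\le1/2$, and then the Cauchy–Schwarz inequality with $\mathbb E_\lambda d=0$ and $d_0=-\bar u$.

Now $\chi_0=\beta(1-\beta)/(2-\beta)^3$ and $1-2\kappa_0+2\kappa_0^2=(2-2\beta+\beta^2)/(2-\beta)^2$. Together with (15), these give

$$
\begin{aligned}
(\log\varphi_a)''&=\chi_ad_a^2-\chi_0\bar u^2+(\kappa_0-\kappa_a)\bar u'\\
&\ge\chi_0\bar u^2\left[\frac{(1-y_a)(2-2\beta+\beta^2)}{2\varphi_a-\beta}\cdot\frac{\lambda_0}{1-\lambda_0}-1\right].
\end{aligned} \tag{19}
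$$

Choose $b\ne0$ with the largest $y_b$. It also has the largest $\lambda_b$ and $\varphi_b$ among the actions other than $0$. Since $K\omega_b\le1/2$,

$$
\frac{1-\lambda_0}{\lambda_0}\le\frac{K(2-\beta)\omega_b}{2\varphi_b-\beta}\le\frac{2-\beta}{2(2\varphi_a-\beta)} .
$$

Next, the increasing function $y\mapsto y(\beta+(1-\beta)y)$ takes the value $1/4+\beta^2(1-\beta)/16$ at $y=1/2-\beta/4$. So $\omega_a\le1/4$ implies $1-y_a\ge(2+\beta)/4$. The bracket in (19) is therefore at least

$$
\frac{(2+\beta)(2-2\beta+\beta^2)}{2(2-\beta)}-1=\frac{\beta^3}{4-2\beta}\ge0 .
$$

This proves convexity, and so

$$
L^i_j=(\log\varphi_a)'(0)\le\log\varphi_a(1)-\log\varphi_a(0).
$$

It remains to show that $\varphi_a(1)<z:=K^{-2/r}$. At $\sigma=1$, all $\omega_b$ with $b\ne0$ equal $z^r$, so the corresponding $y_b$ coincide. If $\varphi_a(1)\ge z$, these $y_b$ are at most $z^{r-1}$. But $z^{r-1}\ge K^{-2}$, so Lemma 3 gives $\varphi_a(1)<z$, a contradiction.

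*Step 3: $i\in I$ and $K=1$.* Put $\psi=-\log\varphi_a$ and $\xi=-\log y_a$. Then $0<\psi<\xi$ and $u(j)=\psi+\xi$. The action selection rule gives

$$
\tanh\frac\psi2=\frac{1-\varepsilon}{1-\varepsilon+2\eta}\,\tanh\frac\xi2. \tag{20}
$$

Hence $d\psi/d\xi=\sinh\psi/\sinh\xi<\psi/\xi$, and

$$
L^i_j=(\psi+\xi)\,\frac{d\psi}{d(\psi+\xi)}<\psi .
$$

This is (17) for $K=1$. ∎

**Lemma 5.** *For each optimum $o$, every $o$-greedy critical point is a sink.*

*Proof.* For $\zeta\in[0,1]$, put $G^\zeta=\sum_{i\in I}G_i+\zeta\sum_{i\notin I}G_i$. The functions

$$
e_j=\frac{\mathbf 1_j}{\mu(j)}-\frac{\mathbf 1_o}{\mu(o)}\qquad(j\ne o)
$$

form a basis of $\mathcal H$, and $\langle e_j,h\rangle=h(j)-h(o)$. Since $-\log\varphi\ge0$, summing (17) gives

$$
\langle e_j,(G^\zeta-\mathrm{Id})u\rangle<0\qquad(j\ne o,\ 0\le\zeta\le1). \tag{21}
$$

In the coordinates $h(j)-h(o)$, the operator $G^0$ is a nonnegative matrix by (16). By (21) and (F3), its spectral radius is less than 1.

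Suppose that $\Lambda\ge1$. By continuity, some $G^\zeta$ has largest eigenvalue exactly 1. The symmetric matrix

$$
H_{jj'}=\langle e_j,(G^\zeta-\mathrm{Id})e_{j'}\rangle
$$

then has largest eigenvalue 0. We check that its off-diagonal entries are nonnegative.

Fix $i$, and put $a=j_i$ and $b=j'_i$. If $a=0$ or $b=0$, then $\langle e_j,G_ie_{j'}\rangle=0$. Otherwise $g=R_i^*e_{j'}=\mathbf 1_b/\nu_b-\mathbf 1_0/\nu_0$, and (7) gives

$$
\langle e_j,G_ie_{j'}\rangle=\kappa_ag_a+\frac{\kappa_0}{\nu_0}+(\kappa_0-\kappa_a)\Big(\frac{\lambda_b}{\nu_b}-\frac{\lambda_0}{\nu_0}\Big)\ge\frac{\kappa_0}{\nu_0}.
$$

The last inequality uses (6) and $p_b\le p_0$. For $i\in I$ we always have $a,b\ne0$, $\nu_0=\mu(o)$, and $\kappa_0\ge(1-\varepsilon)/(2-\varepsilon)$. Also $\langle e_j,e_{j'}\rangle=1/\mu(o)$ for $j\ne j'$. By (8),

$$
H_{jj'}\ge\frac1{\mu(o)}\Big(r\,\frac{1-\varepsilon}{2-\varepsilon}-1\Big)>0\qquad(j\ne j').
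$$

By (F3), $H$ has a nonzero null vector $\alpha\ge0$. Then $f=\sum_j\alpha_je_j$ satisfies $G^\zeta f=f$, so $\langle f,(G^\zeta-\mathrm{Id})u\rangle=0$. This contradicts (21). Hence $\Lambda<1$, and Lemma 1 applies. ∎

### 4.5. Dynamics without Exploration

For $\varepsilon=0$, weaker hypotheses suffice. For $S\subseteq O$, let $S_i=\{o_i:o\in S\}$.

**Theorem 3.** *Let $\varepsilon=0$.*

*(a) Suppose that every $S\subseteq O$ with $|S|\ge2$ satisfies*

$$
\sum_i(|S_i|-1)>2(|S|-1). \tag{22}
$$

*Then the pure points of the optima are sinks and are the only stable critical points. They attract almost every positive initial condition.*

*(b) Suppose that at least one player is separating. Then the pure points of the optima are sinks and are the only stable critical points if and only if any two optima differ in at least three components.*

*Proof.* First consider the pure point of an optimum $o$. It is critical exactly when no optimum differs from $o$ in one component only. Its Jacobian is then block triangular. The block for the coordinates $Q^i_{o_i}$ is $-\mathrm{Id}$. The other block is $T-\mathrm{Id}$, where $T$ is the symmetric 0–1 matrix that records the changes of two components leading from $o$ to another optimum. If $T\ne0$, its largest eigenvalue is at least 1. So the pure point is a sink exactly when all other optima differ from $o$ in at least three components.

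(a) For $|S|=2$, condition (22) is this distance condition, so the pure points are sinks. At any critical point, let $S$ be the support of $\mu$. If $|S|=1$, the critical point is the pure point of an optimum. Otherwise, since $\Theta_i=\mathrm{Id}$ and $D_i=\frac12\mathrm{Id}$,

$$
\operatorname{tr}G=\frac12\sum_i(|S_i|-1)>|S|-1=\dim\mathcal H .
$$

Thus $\Lambda>1$. By Lemma 1 and Theorem 1, almost every positive initial condition converges to one of the $m$ pure points. Such initial conditions are dense in $X$, so no other critical point is stable.

(b) It remains to show that, under the distance condition, every stable critical point $Q^*$ is the pure point of an optimum. We first argue as Absil and Kurdyka [15] do for gradient systems. By (4), $\nabla V$ vanishes at all critical points. By (F1), all critical points near $Q^*$ therefore have the same value of $V$. Solutions starting near $Q^*$ converge to such points, by stability and Theorem 1. Since $V$ is nondecreasing, $Q^*$ is a local maximum of $V$ on $X$.

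Let player 1 be separating. For nonnegative unit vectors $q^2,\dots,q^n$ near those of $Q^*$, choose $q^1=F^1(q)/\|F^1(q)\|$. This choice is continuous and reproduces the normalized critical point. With $\nu^i_a=(q^i_a)^2$, it gives

$$
e^{2V}=\|F^1(q)\|^2=\sum_{o\in O}\prod_{i\ge2}\nu^i_{o_i}.
$$

This polynomial has an interior local maximum on the product of the simplices over $B_2,\dots,B_n$. It is affine in each factor, hence harmonic. By the maximum principle it is a positive constant there.

Evaluating at the vertices shows that every element of $B_2\times\cdots\times B_n$ extends to an optimum. If one of these sets had two elements, two optima would differ in at most two components. So they are all singletons. The distance condition then forces $\mu$ to be concentrated on one optimum, and $Q^*$ is its pure point. ∎

### 4.6. Proof of Theorem 2

Let $\varepsilon=0$. Condition (22) holds because $|S_i|=|S|$ for at least three players, so Theorem 3(a) applies. For uniqueness, take an $o$-greedy critical point, and let $z_0<1$ be its largest ratio $Q^i_a/Q^i_{o_i}$ with $i\in I$ and $a\ne o_i$ (zero if there is none). Inequality (12) remains valid with $\varphi=y$ and gives $z_0\le z_0^{r-1}$. Thus $z_0=0$, the distribution $\mu$ is concentrated on $o$, and the point is pure.

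Let $\varepsilon>0$. If $m=1$, every critical point has $Q^i_a=0$ for $a\ne o_i$. This determines $p$, and $Q=F(p)$ is the unique critical point. Lemma 1 and Theorem 1 give all the claims.

Now let $m\ge2$ and fix $o$. If $K\ge2$, define $z$ by $z^{r-1}=K^{-2}$. If $K=1$, take any admissible $z$. Put $\tau_i=z^{r-1}$ for $i\in I$ and $\tau_i=1/2$ otherwise, and define

$$
C_z=\{Q\in X:\ Q^i_a\le\tau_iQ^i_{o_i}\text{ for all }i\text{ and all }a\ne o_i\}.
$$

This set is nonempty, convex, and closed in $X$, and all its points are $o$-greedy.

On $C_z$, Lemma 3(ii) and (12) give $F^i_a<\tau_iF^i_{o_i}$ for $a\ne o_i$. Here we use $Kz^r<1/2$ for $K\ge2$, and the remark after (12) for $K=1$. Hence, on a neighborhood of $C_z$,

$$
\frac{d}{dt}\big(Q^i_a-\tau_iQ^i_{o_i}\big)<-\big(Q^i_a-\tau_iQ^i_{o_i}\big).
$$

So $C_z$ is forward invariant.

By Theorem 1, every trajectory in $C_z$ converges to a critical point in $C_z$. By Lemma 5, each such point is a sink. Their basins are disjoint, relatively open sets that cover the connected set $C_z$. Therefore $C_z$ contains exactly one critical point.

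For $K\ge2$, every $o$-greedy critical point lies in $C_z$, by Lemma 3(iii) and (12). For $K=1$, any two such points lie in a common $C_z$ with $z$ close enough to 1. This proves (a).

By Lemmas 1 and 2, every critical point other than these $m$ sinks has a positive eigenvalue. Theorem 1 now gives (c). The initial conditions in (c) are dense in $X$, which gives (b). ∎

## 5. Cases of Cooperative Repeated Games

**Case 1.** *Some optima share an action.*

Let $n=4$ and $O=\{(1,1,1,1),(2,2,2,1),(3,3,3,2)\}$. The theorem of [1] does not apply, even for $\varepsilon=0$. Since $r=3$, Theorem 2 applies for every $\varepsilon<1/2$. It still applies after any number of players are added, whatever actions they are assigned in the three optima.

**Case 2.** *The exploration threshold is sharp.*

Let $n\ge r\ge2$ and $m=2$. The first $r$ players have actions $0$ and $1$. They all play $0$ in one optimum and all play $1$ in the other. Each remaining player uses the same action in both optima. Suppose that $0<\varepsilon<1$ and $\varepsilon\ge(r-2)/(r-1)$.

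For $i\le r$, put $\xi_i=\log(Q^i_0/Q^i_1)$ and $\psi_i=\log(p^i_0/p^i_1)$. At a critical point,

$$
\xi_i=\sum_{l\le r,\ l\ne i}\psi_l,\qquad \tanh\frac{\psi_i}2=(1-\varepsilon)\tanh\frac{\xi_i}2 .
$$

Strict concavity of $\tanh$ on $(0,\infty)$ gives $|\psi_i|<(1-\varepsilon)|\xi_i|$ unless $\xi_i=0$. Since $(r-1)(1-\varepsilon)\le1$, it follows that $\max_i|\xi_i|=0$.

There is thus a single critical point, and it attracts all trajectories by Theorem 1. The first $r$ players are indifferent there, and the maximal reward has probability $2^{1-r}$. So (5) cannot be weakened for any $n\ge r\ge3$, even to include equality. For $r=2$, the conclusion of Theorem 2 fails in this game at every $\varepsilon\in[0,1)$, the case $\varepsilon=0$ being covered by Theorem 3(b). The game with $n=r=2$ is Case 2 of [1].

**Case 3.** *Widely spaced optima are not enough.*

Let $k\ge n\ge4$ with $k$ prime, let $A_i=\mathbb Z/k\mathbb Z$, and let

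$$
O=\{(a+b,\ a+2b,\ \dots,\ a+nb):\ a,b\in\mathbb Z/k\mathbb Z\}.
$$

Any two optima share at most one component, but no player is separating. The state with all $Q^i_a=k^{2-n}$ is critical for every ε.

Each pair of actions of two different players belongs to exactly one optimum. At this state, $\partial F^i_a/\partial p^l_b$ is therefore independent of $b$. Since $\sum_b\delta p^l_b=0$, the Jacobian is $-\mathrm{Id}$. The state is a sink at which the maximal reward has probability only $k^{2-n}$. Thus the limit in Theorem 1 need not be optimal, and the separating player in Theorem 3(b) cannot be omitted.

## 6. Conclusions

For every $\varepsilon\in[0,1)$, the model of EAQR converges from positive Q-values in all finite cooperative repeated games. With $r\ge3$ separating players and $\varepsilon<(r-2)/(r-1)$, its stable critical points correspond one to one with the optimal joint actions. Almost every trajectory then acquires an optimal greedy joint action. The threshold is sharp for this class and does not depend on the numbers of actions, optima, or other players.

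Two questions remain open. The first is whether the sampled algorithm has the same behavior almost surely under suitable learning rates. The second is whether a similar threshold holds in stochastic games.

## References

[1] Z. Zhang and D. Wang, "EAQR: a multiagent Q-learning algorithm for coordination of multiple agents," *Complexity*, vol. 2018, Article ID 7172614, 2018.

[2] M. Wunder, M. Littman, and M. Babes, "Classes of multiagent Q-learning dynamics with ε-greedy exploration," in *Proceedings of ICML*, 2010.

[3] A. Kianercy and A. Galstyan, "Dynamics of Boltzmann Q learning in two-player two-action games," *Physical Review E*, vol. 85, 041145, 2012.

[4] S. Leonardos and G. Piliouras, "Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory," in *Proceedings of AAAI*, 2021.

[5] Z. Zhang, D. Zhao, J. Gao, D. Wang, and Y. Dai, "FMRQ—a multiagent reinforcement learning algorithm for fully cooperative tasks," *IEEE Transactions on Cybernetics*, vol. 47, 2017.

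[6] H. Liu, Z. Zhang, and D. Wang, "WRFMR: a multi-agent reinforcement learning method for cooperative tasks," *IEEE Access*, vol. 8, 2020.

[7] Z. Zhang, D. Wang, and J. Gao, "Learning automata-based multiagent reinforcement learning for optimization of cooperative tasks," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 32, 2021.

[8] L.-H. Lim, "Singular values and eigenvalues of tensors: a variational approach," in *Proceedings of IEEE CAMSAP*, pp. 129–132, 2005.

[9] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *Journal of Machine Learning Research*, vol. 15, 2014.

[10] T. Muller, E. Robeva, and K. Usevich, "Robust eigenvectors of symmetric tensors," arXiv:2111.06880, 2021.

[11] A. Uschmajew, "A new convergence proof for the higher-order power method and generalizations," arXiv:1407.4586, 2014.

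[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[14] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[15] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems & Control Letters*, vol. 55, 2006.
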